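# Hamiltonian Monte Carlo without Randomness: Polynomial-Time Integration of Logconcave Densities with Low Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Song and Vempala showed that, for logistic regression and related densities, a trajectory of Hamiltonian Monte Carlo (HMC) is close to a low-degree polynomial in time, and can be computed about as fast as that polynomial can be written down. We ask the same about the other arguments of the trajectory, the random velocities. For well-conditioned densities whose $n$ data points have leverage at most $c/\log n$, we show that the output of HMC is close to a polynomial of logarithmic degree in the velocities. This polynomial has quasi-polynomially many coefficients. We nevertheless construct it and integrate it in *deterministic polynomial time*.

As a result, the normalizing constant, mean and covariance can be computed to inverse-polynomial accuracy without randomness. For logistic regression with a Gaussian design in dimension $d$, it suffices to have $n\ge Cd\log d$ observations, whereas Laplace expansions of any fixed order need $n\ge d^{1+\Omega(1)}$. The two ingredients are (1) a deterministic algorithm that approximately contracts a class of tensor networks of arbitrary treewidth, and (2) a majorant bound showing that the HMC iterate stays a short combination of such networks.

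## 1 Introduction

Many posterior distributions have a density $\pi=e^{-f}/Z$ on $\mathbb R^d$ with
$$f(x)=\sum_{i=1}^n\phi_i(a_i^\top x)+q(x),\tag{1}$$
where $q$ has degree at most two and the $a_i^\top$ are the rows of a matrix $A$. The standard example is logistic regression, with $\phi_i(s)=\log(1+e^{-s})$. One usually wants a few integrals: the mean, the covariance and the evidence $Z$. For well-conditioned convex $f$, sampling gives all of them in randomized polynomial time [GLL20]. Randomness is provably needed for volume computation in the oracle model [BF87], but that argument says nothing about an explicit function such as (1).

**HMC as a polynomial.** HMC repeatedly draws a Gaussian velocity and follows the equation $x''=-\nabla f(x)$. Lee, Song and Vempala [LSV18] analyzed it for losses with Cauchy estimates. They used the method of majorants to show that each trajectory is close to a polynomial of logarithmic degree in time. Their solver then runs in time nearly linear in the size of that polynomial.

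The output of HMC is also a function of the velocities. If we had it as a polynomial in those variables, we could try to average over them symbolically instead of drawing them. However, a polynomial of logarithmic degree in $d$ or more variables has $d^{\Omega(\log d)}$ coefficients. This leads to our question.

*Can HMC be solved for all velocities at once, and averaged over them, in deterministic polynomial time?*

**Earlier deterministic methods.** The classical one is Laplace's approximation, which for regular designs is accurate when $n\gg d^2$ [Kat24]. The closest work to ours expands $\log Z$ to higher order [SM95, KK26]. Stopping before order $L$ leaves an error $O_L(d^{L+1}/n^L)$, and the terms are sums over Feynman diagrams whose direct evaluation takes time $n^{O(L)}$. When $n$ is nearly linear in $d$, the order must grow and this cost is no longer polynomial. Table 1 compares the methods.

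The interpolation method [Bar16] has a similar quasi-polynomial cost on dense instances. That cost was recently removed for several spin systems: zero-field Ising models with diffuse couplings [Yi26], models in the tree-uniqueness regime [YZ26], and spin glasses with random couplings [HLMM26].

| method | deterministic | observations needed | time | reference |
|---|---|---|---|---|
| sampling and annealing | no | any | polynomial | [GLL20] |
| Laplace approximation | yes | $n\gg d^2$ | polynomial | [Kat24] |
| Laplace series, fixed order $L$ | yes | $n\gg d^{1+1/L}$ | $n^{O(L)}$ | [SM95, KK26] |
| symbolic HMC | yes | $n\ge Cd\log d$ | polynomial | this paper |

*Table 1: Computing $Z$ within a factor $1+o(1)$ for a well-conditioned regression with a regular design.*

### 1.1 Results

Suppose $m_2I\preceq\nabla^2f\preceq M_2I$, and let $r$ be the radius of analyticity of the losses. We call
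$$\ell=\max_i\frac{\|a_i\|^2}{m_2r^2}$$
the *leverage*. It bounds the posterior variance of each $a_i^\top x/r$. For regular designs it is of order $d/n$.

**Theorem 1.1 (Informal version of Theorem 5.1).** *Let $f$ be as in (1), with Cauchy estimates on the losses and a bounded condition number. If $\ell\le c/\log(nd/\epsilon)$, then a deterministic algorithm computes $\log Z$, the mean and the covariance of $\pi$ to accuracy $\epsilon$ in time $(nd/\epsilon)^{O(1)}$.*

The exponent is an absolute constant. We assume neither sparsity nor randomness of $A$, and the parameter $\|AA^\top\|_{\infty\to\infty}$ of [LSV18] plays no role. Strong convexity is only needed near the mode, so weak priors are allowed.

**Corollary 1.2 (Logistic regression).** *Fix $B\ge1$. Let $a_1,\dots,a_n$ be independent $N(0,I_d)$ vectors, with $n\ge C_B(d+\log n)\log(n/\epsilon)$. With probability at least $1-1/n$, the following holds for all labels $y\in\{\pm1\}^n$. If*
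$$f(x)=\sum_i\log(1+e^{-y_ia_i^\top x})+\tfrac12\|x\|^2$$
*has a minimizer of norm at most $B$, then $\log Z$, the mean and the covariance can be computed within $\epsilon$ in deterministic time $(n/\epsilon)^{O(1)}$.*

The individual losses need not be convex, which gives a result on counting.

**Corollary 1.3 (Ising models).** *Let $0<\gamma<1$, $0\preceq J\preceq(1-\gamma)I$ and $\max_iJ_{ii}\le c\gamma^3/\log(n/\gamma\epsilon)$. For every $h\in\mathbb R^n$, the sum $\sum_{\sigma\in\{\pm1\}^n}e^{\sigma^\top J\sigma/2+h^\top\sigma}$ can be computed within a factor $e^{\pm\epsilon}$ in deterministic time $(n/\gamma\epsilon)^{O(1)}$.*

This allows arbitrary fields and worst-case couplings whose rows have unbounded $\ell_1$ norm. It is incomparable with the results of [Yi26, YZ26, HLMM26].

**Remark 1.4.** The leverage condition limits the accuracy to $\log(1/\epsilon)\lesssim1/\ell$, and it excludes regressions with $n=O(d)$. We do not know whether it can be removed in polynomial time. We count real arithmetic operations and evaluations of derivatives of the $\phi_i$. Our exponent is large, and we have not tried to reduce it.

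### 1.2 Tensor networks of arbitrary treewidth

The main tool is Theorem 2.3. Here is a special case that is easy to state.

**Theorem 1.5 (Graph sums).** *Let $(V,E)$ be a 2-edge-connected multigraph, with an orientation and an $n\times n$ matrix $G_e$ of operator norm at most $1$ for each edge. Then*
$$\sum_{i:V\to[n]}\ \prod_{e=(u,u')\in E}G_e(i_u,i_{u'})$$
*can be computed within additive error $\epsilon$ in deterministic time $\mathrm{poly}(n,|E|,1/\epsilon)$.*

Mingo and Speicher [MS12] proved that this sum has absolute value at most $n$. Computing it exactly is #P-hard, since it can count proper colorings. For general tensor networks, additive approximation at the scale of a product of operator norms is complete for quantum computation [AL10].

### 1.3 Techniques

Following [MS12], we read a network as a sequence of contractions acting on a tensor product. Each gate that closes a cycle is an average, over sign vectors, of gates that do not. This is the sketch used to estimate join sizes [AMS99, DGGR02]. The resulting states are trees, so their inner products can be computed exactly. We can therefore shorten the average after every gate, using the greedy form of Maurey's lemma [Pis81, Bar93], as in kernel herding [CWS10]. Yin and Zhang [YZ26] also compress sums of products, in a vertex-deletion recursion.

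We then run HMC on Wick polynomials in the velocities, in the spirit of polynomial chaos [GS91] and stochastic quantization [PW81]. Montanari and Ren [MR26] use polynomial approximations of a drift to study sparse Ising models. Our coefficient tensors are combinations of networks that are contractions in every direction; compare the tensor estimates of [DNY22]. The first tool computes inner products of these networks, so we can apply Maurey's lemma a second time.

The constant terms of the force can be much larger than its other terms. At each step we move them into the center of the expansion and expand again around the new center. The total weight of the remaining terms obeys a scalar majorant equation, like the one in [LSV18].

**Outline of paper.** Section 2 gives the algorithm for networks. Section 3 uses it to do arithmetic on polynomials in Gaussians. Section 4 analyzes symbolic HMC, and Section 5 proves the main theorem and its corollaries. Notation and standard facts are in Appendix A.

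## 2 Evaluating circuits of any width

### 2.1 Deterministic sparsification

**Lemma 2.1 (Greedy Maurey lemma).** *Let $y=\sum_\alpha c_\alpha y_\alpha$ be a finite sum in a Euclidean space, with $\|y_\alpha\|\le\rho$ and $c=\sum|c_\alpha|$. Suppose every $\langle y_\alpha,y_{\alpha'}\rangle$ is known within $\rho^2/Q$. In time polynomial in $Q$ and the number of terms, we can find $y'=\sum c'_\alpha y_\alpha$ with at most $Q$ terms such that*
$$\sum|c'_\alpha|\le c,\qquad\|y-y'\|\le4c\rho/\sqrt Q.$$

*Proof.* We may assume $c_\alpha\ge0$ and $c=1$. Suppose $\alpha_1,\dots,\alpha_t$ have been chosen, with $t<Q$, and put $e_t=\sum_{\tau\le t}(y_{\alpha_\tau}-y)$. Estimate $\langle e_t,y_\alpha-y\rangle$ by bilinear expansion. The error is at most $2t\cdot2\cdot\rho^2/Q\le4\rho^2$.

The estimates average to zero under the weights $c_\alpha$, so we can choose $\alpha_{t+1}$ with a nonpositive estimate. Then $\|e_{t+1}\|^2\le\|e_t\|^2+8\rho^2+4\rho^2$. Return $y'=\frac1Q\sum_{\tau\le Q}y_{\alpha_\tau}$, for which $\|y-y'\|=\|e_Q\|/Q\le\sqrt{12}\rho/\sqrt Q$. ∎

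### 2.2 Circuits

**Definition 2.2.** A *register* is a Euclidean space with a basis $e_1,e_2,\dots$. A *circuit* is a sequence of gates acting on a tensor product of registers. Each gate is one of the following, and acts as the identity on the other registers.

- A *linear gate* applies a matrix of norm at most $1$ to one register.
- A *split* is a map $e_i\mapsto e_i\otimes z_i$, for given vectors with $\|z_i\|\le1$.
- A *merge* is the transpose of a split, $e_i\otimes y\mapsto\langle z_i,y\rangle e_i$.

Every circuit has operator norm at most $1$, and the transpose of a circuit is a circuit. There is no limit on the number of registers in use at one time.

**Theorem 2.3 (Circuit evaluation).** *Consider a circuit with $k$ merges that begins and ends with a single register. The entries of its matrix can be computed within $\epsilon$, deterministically, in time polynomial in $3^k$, $1/\epsilon$ and the size of its description. If $z_i=e_i$ in every merge, the dependence on $3^k$ can be dropped.*

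*Proof.* Fix a basis vector as the input.

**Removing a merge.** For a merge $\mathsf M$, let $\sigma$ range over a 4-wise independent family of sign vectors, of polynomial size. Put
$$\mathsf M_\sigma=\operatorname{diag}(\langle z_i,\sigma\rangle)\otimes\sigma^\top.$$
Then $\mathbf E_\sigma\mathsf M_\sigma=\mathsf M$. We have $\mathbf E\langle z,\sigma\rangle^2\langle y,\sigma\rangle^2\le3\|z\|^2\|y\|^2$ for all $z,y$. Summing over $i$ and over the indices of the other registers gives, for every state $\psi$,
$$\mathbf E_\sigma\|\mathsf M_\sigma\psi\|^2\le3\|\psi\|^2.\tag{2}$$
If $z_i=e_i$, then $\langle z_i,\sigma\rangle^2=1$ and the factor $3$ becomes $1$.

**Inner products.** A *tree state* is the result of running the first $t$ gates with each merge replaced by one of its $\mathsf M_\sigma$. The map $\mathsf M_\sigma$ acts on its two registers separately, and we regard it as shrinking the second to dimension one. The wires then form a tree, which is the same for all tree states at time $t$.

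Take two tree states. For each wire, let $\Phi,\Phi'$ be the two linear maps formed by the gates downstream of it, and let $\Gamma=\Phi^\top\Phi'$. These matrices can be computed from the leaves to the root:

- At a leaf, $\Gamma=I$.
- Moving back across single-register maps $W,W'$ replaces $\Gamma$ by $W^\top\Gamma W'$.
- Before a split whose outputs carry $\Gamma^{(1)},\Gamma^{(2)}$, we have $\Gamma_{ij}=\Gamma^{(1)}_{ij}\cdot z_i^\top\Gamma^{(2)}z_j$.

So inner products and norms of tree states take polynomial time.

**The simulation.** We maintain a combination $\sum c_\alpha\psi_\alpha$ of at most $Q$ tree states, and call $\sum|c_\alpha|\|\psi_\alpha\|$ its weight. Linear gates and splits are applied term by term and do not increase the weight. At a merge, we replace each $\psi_\alpha$ by the average of the $\mathsf M_\sigma\psi_\alpha$. This is exact, and by (2) it multiplies the weight by at most $\sqrt3$. We then apply Lemma 2.1 to the normalized nonzero states, returning to $Q$ terms without increasing the weight.

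Each sparsification makes an error of norm at most $4\cdot3^{k/2}/\sqrt Q$. The remaining gates are contractions, so these errors at most add. Hence $Q=\lceil16k^23^k/\epsilon^2\rceil+1$ suffices. Finally, each coordinate of a tree state is computed by contracting its tree from the leaves. ∎

*Proof of Theorem 1.5.* The graph can be built from one vertex by adding ears, that is, paths whose ends $u,u'$ (possibly equal) are old vertices and whose inner vertices are new. We maintain a circuit whose trace is the graph sum. Each vertex is attached to a point on a wire, and its label is the basis index at that point.

Start with the identity on $\mathbb R^n$. To add an ear, say with $u$ not later than $u'$, insert the split $e_i\mapsto e_i\otimes e_i$ at $u$. Apply the matrices of the ear, transposed where needed, to the new register, and attach the inner vertices between them. Then merge this register into the wire at $u'$, again with $z_i=e_i$. Expanding in the basis shows that this inserts exactly the factors of the ear. The final circuit has $O(|E|)$ gates, and we apply Theorem 2.3 with error $\epsilon/n$. ∎

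## 3 Arithmetic with polynomials in Gaussians

Fix integers $k,D$, a standard Gaussian $v\in\mathbb R^D$, a matrix $\hat A\in\mathbb R^{n\times d}$ whose rows $\hat a_i$ have norm at most $1$, and a number $\Lambda\ge\|\hat A\|$.

A *kernel of degree $p$* is a tensor $K$ in $\mathbb R^d\otimes(\mathbb R^D)^{\otimes p}$ or in $\mathbb R^n\otimes(\mathbb R^D)^{\otimes p}$. Its first index is the *root* and the others are *legs*. Matrices act on the root. We write $K_i$ for the slice with root index $i$, and $\mathcal I(K)$ for the random vector of Wick polynomials $\mathcal I(K_i)$; see Fact A.1.

The kernel $K\odot_\nu K'$ has as its $i$th slice $K_i\otimes K'_i$, with the first $\nu$ legs of $K_i$ contracted against the first $\nu$ legs of $K'_i$. By Cauchy–Schwarz,
$$\|(K\odot_\nu K')_i\|_F\le\|K_i\|_F\|K'_i\|_F.\tag{3}$$

### 3.1 Atoms

**Definition 3.1.** *Position atoms* and *data atoms* are the kernels generated by the following rules, together with permutations of legs.

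1. A $d\times D$ matrix of norm at most $1$ is a position atom.
2. If $T$ is a position atom, then $\hat AT$ is a data atom.
3. If $B,B'$ are data atoms, then $B\odot_\nu B'$ is a data atom, called a *product*.
4. If $B$ is a product of positive degree and $W$ is a $d\times n$ matrix with $\|W\|\le1/\Lambda$, then $WB$ is a position atom.

The *order* of an atom is the number of uses of rule 1.

An atom of order $j$ has degree at most $j$, and we store it as an expression with $O(j)$ nodes. Position atoms have positive degree. They are closed under multiplication by matrices of norm at most $1$, which we absorb into the outermost matrix.

For a set $S$ of legs, let $K^S$ be $K$ read as a linear map from the legs in $S$ to the root and the other legs. Define $K_i^S$ in the same way, without the root.

**Lemma 3.2 (Atoms are circuits).** *For atoms of order $j$, each of the following maps is a circuit with $O(j)$ gates, which can be constructed in polynomial time:*

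*(a) $T^S$, for a position atom $T$ and $S\ne\emptyset$;*

*(b) $\Lambda^{-1}B^S$, for a data atom $B$ and $S\ne\emptyset$;*

*(c) the controlled map $e_i\otimes y\mapsto e_i\otimes B_i^Sy$, for a data atom $B$ and any $S$.*

*Proof.* We use induction on the expression. Rule 1 gives a linear gate. For rule 4, follow $\Lambda^{-1}B^S$ by the linear gate $\Lambda W$.

Let $B=\hat AT$. For (b), follow $T^S$ by $\Lambda^{-1}\hat A$. For (c) with $S\ne\emptyset$, apply $T^S$ and merge its root into the control register, with $z_i=\hat a_i$. For (c) with $S=\emptyset$, split the control register with $z_i=\hat a_i$, and apply $(T^{\rm all})^\top$ to the new register. Here "all" denotes the set of all legs, which is nonempty.

Now consider $B\odot_\nu B'$. Write $S=S_1\cup S_2$ according to the factor that each leg comes from, and let $S_2'$ consist of $S_2$ and the contracted legs of $B'$. For (c), apply the controlled map of $B$ with inputs $S_1$. Its outputs include the contracted legs. Then apply the controlled map of $B'$ with inputs $S_2'$. For (b), we may assume by symmetry that $S_1\ne\emptyset$. Apply $\Lambda^{-1}B^{S_1}$, and use its root as the control for the same controlled map of $B'$.

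Each subexpression is used once, so there are $O(j)$ gates. ∎

**Corollary 3.3.** *Every slice of an atom has Frobenius norm at most $1$. For atoms of order at most $k$ and equal degree, the numbers $\langle T_a,T'_b\rangle$ and $\langle B_i,B'_i\rangle$ can be computed within $\xi$ in time $\mathrm{poly}(n,d,D,2^k,1/\xi)$. So can the entries of an atom of degree zero.*

*Proof.* The norm bounds follow from (a) with all legs and from (c) with $S=\emptyset$. The numbers $\langle T_a,T'_b\rangle$ are the entries of the circuit $T^{\rm all}(T'^{\,\rm all})^\top$. The entries of an atom of degree zero form the diagonal of its controlled map, and $\langle B_i,B'_i\rangle$ is an entry of the degree-zero atom $B\odot_pB'$. Apply Theorem 2.3. ∎

### 3.2 Expansions

Put $\lambda=2\sqrt k$. An *expansion of order $j$* is a formal sum $P=\sum_\alpha c_\alpha\mathcal I(K_\alpha)$, where the $K_\alpha$ are atoms of one kind and of order at most $j$. Its *mass* is
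$$\mu(P)=\sum_\alpha|c_\alpha|\lambda^{\deg K_\alpha}.$$
We also write $P$ for the random vector that it represents.

**Lemma 3.4 (Mass bounds moments).** *If $P$ has order $j\le k$, then each coordinate satisfies $\|P_i\|_{L^{4k/j}}\le\mu(P)$.*

*Proof.* For an atom $K$ of degree $p\le j$, Fact A.1 and Corollary 3.3 give $\|\mathcal I(K_i)\|_{L^{4k/j}}\le(4k/j)^{p/2}\sqrt{p!}\le\lambda^p$. ∎

**Lemma 3.5 (Arithmetic).** *Let $0<\xi<1$. The following operations on expansions of order at most $k$ take time polynomial in $n,d,D,2^k,1/\xi$ and the number of input terms.*

*(a)* Compress$(P)$ *returns an expansion of the same kind and order, with mass at most $\mu(P)$ and $\mathrm{poly}(n,d,k,1/\xi)$ terms. Its $L^2$ distance from $P$ is at most $\xi\mu(P)$.*

*(b) Let $P,P'$ be data expansions of orders $j,j'$, with $j+j'\le k$. Their coordinatewise product has an expansion of order $j+j'$ and mass at most $e^{jj'/\lambda^2}\mu(P)\mu(P')$.* Multiply$(P,P')$ *returns an expansion with the same bounds, within $L^2$ distance $\xi\mu(P)\mu(P')$ of the product.*

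*(c) We can compute $\mathbf EP$ within $\xi\mu(P)$. For a position expansion, we can compute $\mathbf EPP^\top$ within $\xi\mu(P)^2$ in each entry.*

*Proof.* Group the terms by degree, so that $P=\sum_p\mathcal I(K_p)$. Let $c_p$ be the sum of the absolute coefficients in $K_p$. Then $\mu(P)=\sum_pc_p\lambda^p$. A kernel $K$ of degree $p\le k$ satisfies $\|\mathcal I(K)\|_{L^2}\le\lambda^p\|K\|_F$.

(a) Atoms have Frobenius norm at most $\sqrt{n+d}$, and Corollary 3.3 gives their inner products. Apply Lemma 2.1 to each $K_p$, with error $\xi c_p$.

(b) By Fact A.1, the product equals
$$\sum_{p,p',\nu}\nu!\binom p\nu\binom{p'}\nu\,\mathcal I\big(\operatorname{Sym}K_p\odot_\nu\operatorname{Sym}K'_{p'}\big).\tag{4}$$
The symmetrization of an atom is an average of atoms. The mass bound therefore follows from
$$\sum_\nu\nu!\binom p\nu\binom{p'}\nu\lambda^{p+p'-2\nu}\le\lambda^{p+p'}e^{pp'/\lambda^2}.\tag{5}$$

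We cannot afford to list all $p!$ permutations. Instead we factor $\operatorname{Sym}=\mathsf S_2\cdots\mathsf S_p$, where $\mathsf S_a$ averages over the transpositions $(b\ a)$ with $b\le a$, the identity included. Each $\mathsf S_a$ is a contraction in Frobenius norm and does not increase the sum of absolute coefficients. We apply the factors one at a time and use Lemma 2.1 after each. For any $\xi'>0$, this gives a combination $\tilde K_p$ of $\mathrm{poly}(n,d,k,1/\xi')$ atoms, with coefficient sum at most $c_p$ and
$$\|\tilde K_p-\operatorname{Sym}K_p\|_F\le\xi'c_p.$$

Return (4) with $\tilde K_p,\tilde K'_{p'}$ in place of the symmetrizations. All slices of $\tilde K_p$ and $\operatorname{Sym}K_p$ have norm at most $c_p$. So by (3), each kernel in (4) changes by at most $2\xi'c_pc'_{p'}$. By (5), the $L^2$ error is at most $2\xi'e^k\mu(P)\mu(P')$. Take $\xi'=\xi e^{-k}/2$.

(c) We have $\mathbf EP=K_0$ and $\mathbf EP_aP_b=\sum_pp!\langle(\operatorname{Sym}K_p)_a,(K_p)_b\rangle$. Replace $\operatorname{Sym}K_p$ by $\tilde K_p$, and use Corollary 3.3 together with $p!\le\lambda^{2p}$. ∎

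## 4 Symbolic HMC

Let $0<\epsilon\le1/2$ and $\kappa\ge1$. For a large absolute constant $C_0$, set
$$k=\Big\lceil C_0\log\frac{nd\kappa}\epsilon\Big\rceil,\qquad\delta=\frac1{512\kappa\sqrt k},\qquad R=26\sqrt{dk}.$$
In this section $f$ has the form (1) and is normalized as follows.

- **(N1)** $|\phi_i^{(l+1)}|\le M\,l!$ on $\mathbb R$ for all $l\ge1$, and $M\|A\|^2\le\kappa$.
- **(N2)** $f(0)=0$, $\|\nabla f(0)\|\le1$ and $0\preceq\nabla^2f\preceq\kappa I$. Also $\nabla^2f(x)\succeq I$ for $\|x\|\le2R$.
- **(N3)** $\max_i\|a_i\|=\delta$.

These imply $M\le\kappa/\delta^2$ and $\|A\|\le\sqrt n$. We use Section 3 with $\hat A=A/\delta$ and $\Lambda=\sqrt{\kappa/M}/\delta$. The remaining parameters are
$$\epsilon_1=\frac\epsilon{100\kappa d},\quad\eta=\frac{\epsilon_1^2}{400\kappa^2d},\quad N=\Big\lceil\frac1\eta\log\frac{8\sqrt d}{\epsilon_1}\Big\rceil,\quad D=Nd,\quad\xi=\eta4^{-k}.$$
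We call a quantity *negligible* if it is at most $(2knd\kappa)^{c}2^{-k}$ for an absolute constant $c$ that does not depend on $C_0$. Taking $C_0$ large makes each negligible quantity below smaller than $\epsilon_1/10$.

### 4.1 The algorithm

Let $\tilde f(x)=f(x)+(\|x\|-R)_+^2$. The added term is convex, has a $2$-Lipschitz gradient, and has Hessian at least $I$ when $\|x\|\ge2R$. So $\tilde f$ is $1$-strongly convex with a $3\kappa$-Lipschitz gradient, and its minimizer has norm at most $1$.

We use the simplest version of HMC, with one leapfrog step of length $\sqrt{2\eta}$ for each velocity. This is also the Langevin algorithm. Writing $v=(v_0,\dots,v_{N-1})$, it is
$$x_0=0,\qquad x_{t+1}=x_t-\eta\nabla\tilde f(x_t)+\sqrt{2\eta}\,v_t.\tag{6}$$
Algorithm 1 follows (6) with a polynomial $X=\bar x+u_1+\dots+u_k$. The center $\bar x$ is a deterministic vector and $u_j$ is a position expansion of order $j$. In particular, $\mathbf EX=\bar x$.

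> **Algorithm 1: Symbolic HMC**
>
> Set $\bar x=0$ and $u_1=\dots=u_k=0$. For $t=0,\dots,N-1$:
>
> 1. Set $P_{1,j}=Au_j$. For $2\le l\le j\le k$, in increasing order of $l$, set
> $$P_{l,j}=\mathrm{Compress}\Big(\sum_{j'=1}^{j-l+1}\mathrm{Multiply}(P_{1,j'},P_{l-1,j-j'})\Big).$$
> 2. Set $H=\nabla^2f(\bar x)$, $C_l=\operatorname{diag}\big(\phi_i^{(l+1)}(a_i^\top\bar x)/l!\big)$ and $F_j=\sum_{l=2}^jA^\top C_lP_{l,j}$.
> 3. $\bar x\leftarrow\bar x-\eta\big(\nabla f(\bar x)+\sum_{j=2}^k\mathbf EF_j\big)$, computing each $\mathbf EP_{l,j}$ by Lemma 3.5(c).
> 4. $u_1\leftarrow(I-\eta H)u_1+\sqrt{2\eta}\,v_t$.
> 5. $u_j\leftarrow\mathrm{Compress}\big((I-\eta H)u_j-\eta(F_j-\mathbf EF_j)\big)$ for $2\le j\le k$.
>
> Return $X=\bar x+\sum_ju_j$.

In line 5, $F_j-\mathbf EF_j$ is obtained exactly by deleting the atoms of degree zero. By rule 4 it is a position expansion. The linear part $u_1=Uv$ is stored as the single term $2\,\mathcal I(U/2)$.

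### 4.2 Bounding the mass

The expansion $P_{l,j}$ approximates the sum of coordinatewise products
$$\Pi_{l,j}=\sum_{j_1+\dots+j_l=j}(Au_{j_1})\cdots(Au_{j_l}).$$

**Lemma 4.1 (Majorant bound).** *Suppose that all centers used so far have norm at most $2R$. Then $\mu(u_j)\le64\sqrt k\,8^{-j}$. Moreover, the $P_{l,j}$ computed from these $u_j$ have mass at most $8^{-j}$, and so do suitable expansions of the $\Pi_{l,j}$.*

*Proof.* Define
$$b_1=\frac1{128\kappa},\qquad b_{l,j}=\sum_{j_1+\dots+j_l=j}b_{j_1}\cdots b_{j_l},\qquad b_j=\kappa\sum_{l=2}^jb_{l,j}\quad(j\ge2).$$
The partial sums $\Sigma_j=\sum_{i\le j}16^ib_i$ satisfy
$$\Sigma_j\le\frac1{8\kappa}+\kappa\frac{\Sigma_{j-1}^2}{1-\Sigma_{j-1}}.$$
By induction $\Sigma_j\le1/(4\kappa)$, and hence $b_j\le16^{-j}/(4\kappa)$. Put $w_j=\exp\big(\binom j2/\lambda^2\big)$. For $j\le k$ we have $w_j\le2^{j-1}$, so
$$w_jb_j\le8^{-j}/(8\kappa).\tag{7}$$

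We show by induction on the iterations that $\mu(u_j)\le w_jb_j/\delta$. By (N2), every matrix $I-\eta H$ used so far has norm at most $1-\eta$.

For $j=1$, each velocity occupies new columns of $U$. So line 4 replaces $\|U\|^2$ by at most $(1-\eta)^2\|U\|^2+2\eta$, and $\|U\|^2\le2$ throughout. Thus $U/2$ is an atom, and $\mu(u_1)=2\lambda=b_1/\delta$.

Now assume the bounds at the start of an iteration. Rule 2 gives $\mu(P_{1,j})\le w_jb_j$. Since $w_{j+j'}=e^{jj'/\lambda^2}w_jw_{j'}$, Lemma 3.5 and induction on $l$ give
$$\mu(P_{l,j})\le w_jb_{l,j},$$
and the same bound for $\Pi_{l,j}$. Next, $\|A^\top C_l\|\le M\delta\Lambda=(\kappa/\delta)/\Lambda$. So rule 4 gives
$$\mu(F_j-\mathbf EF_j)\le\frac\kappa\delta\sum_{l\ge2}w_jb_{l,j}=\frac{w_jb_j}\delta.$$
The new $u_j$ therefore has mass at most $(1-\eta)w_jb_j/\delta+\eta w_jb_j/\delta$. This completes the induction, and the lemma follows from (7). ∎

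### 4.3 Low-degree approximation in the velocities

Write $u=\sum_ju_j$. Its high moments can be very large, so the usual Taylor remainder is of no use. We instead control each $u_j$ in the norm suited to its order.

**Lemma 4.2 (Truncation error).** *Assume the hypothesis of Lemma 4.1.*

*(a) Let $\chi:\mathbb R\to\mathbb R$ satisfy $|\chi^{(l)}|\le l!$ for all $l\ge2$. For any $i$ and $y\in\mathbb R$, put $s=a_i^\top u$. Then*
$$\chi(y+s)-\chi(y)-\chi'(y)s-\sum_{2\le l\le j\le k}\frac{\chi^{(l)}(y)}{l!}(P_{l,j})_i\tag{8}$$
*has negligible $L^2$ norm.*

*(b) $(\|u\|-22\sqrt{dk})_+$ has negligible $L^2$ norm.*

*Proof.* (a) Let $Y=\max_{j\le k}|a_i^\top u_j|^{1/j}$. Lemmas 3.4 and 4.1 give
$$\mathbf E(4Y)^{4k}\le4^{4k}\sum_j\mathbf E|a_i^\top u_j|^{4k/j}\le k2^{-4k}.\tag{9}$$
Let $\rho$ be (8) with $\Pi_{l,j}$ in place of $P_{l,j}$. There are $2^{j-1}$ ordered ways to write $j$ as a sum of positive integers. So $\sum_l|(\Pi_{l,j})_i|\le2^{j-1}Y^j$. This holds for $j>k$ as well, with the convention that $u_j=0$ there.

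If $Y\le1/4$, then $|s|\le1/3$ and the Taylor series converges to $\chi(y+s)$. Hence
$$|\rho|\le\sum_{j>k}2^{j-1}Y^j\le(4Y)^k.$$
If $Y>1/4$, then $|s|\le\sum_{j\le k}4^{-j}(4Y)^j\le(4Y)^k$. The first three terms of (8) together contribute at most $s^2$, and the sum contributes at most $\sum_{j\le k}2^{j-1}Y^j\le(4Y)^k$.

In both cases $|\rho|\le(4Y)^k+(4Y)^{2k}$. By (9), $\|\rho\|_{L^2}\le2\sqrt k\,2^{-k}$.

It remains to compare $P_{l,j}$ with $\Pi_{l,j}$. The error made in line 1 is
$$e_{l,j}=P_{l,j}-\sum_{j'}P_{1,j'}P_{l-1,j-j'}.$$
It has degree at most $j$. Its $L^2$ norm is at most $2\xi w_jb_{l,j}\le2\xi$. Unrolling the recursion gives
$$P_{l,j}-\Pi_{l,j}=\sum_{l'\le l,\ j'\le j}\Pi_{l-l',j-j'}\,e_{l',j'},$$
where $\Pi_{0,0}=1$ and $\Pi_{0,j}=0$ for $j>0$. In each summand the two degrees add up to at most $k$, and each coordinate of the first factor has $L^2$ norm at most $1$. Hölder's inequality and hypercontractivity in $L^4$ bound each coordinate of the sum by $k^2\cdot3^{k/2}\cdot2\xi$ in $L^2$. This is negligible.

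(b) By Minkowski's inequality and Lemmas 3.4 and 4.1, $\|u_j\|_{L^{4k/j}}\le64\sqrt{dk}\,8^{-j}$. So $Y'=\max_j(\|u_j\|/64\sqrt{dk})^{1/j}$ also satisfies $\mathbf E(4Y')^{4k}\le k2^{-4k}$. Moreover,
$$\|u\|\le64\sqrt{dk}\sum_{j=1}^kY'^{\,j}\le22\sqrt{dk}\,\max\{1,(4Y')^k\}.$$
The quantity in (b) is thus at most $22\sqrt{dk}(4Y')^k$, which is negligible in $L^2$. ∎

### 4.4 Convergence

Let $X_t$ and $\bar x_t$ be the polynomial and its center after $t$ iterations.

**Lemma 4.3 (The polynomial tracks HMC).** *For every $t\le N$, we have $\|\bar x_t\|\le4\sqrt d$, and $\|X_t-x_t\|_{L^2}$ is negligible.*

*Proof.* Suppose that $\|\bar x_\tau\|\le4\sqrt d$ for all $\tau\le t$. Adding lines 3 to 5 gives
$$X_{t+1}=X_t-\eta\Big(\nabla f(\bar x_t)+Hu+\sum_jF_j\Big)+\sqrt{2\eta}\,v_t+\eta e'_t.$$
Here $e'_t$ collects the errors of the expectations in line 3 and the compressions in line 5. It is negligible in $L^2$, by Lemma 4.1 and the choice $\xi=\eta4^{-k}$.

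Apply Lemma 4.2(a) with $\chi=\phi_i'/M$ and $y=a_i^\top\bar x_t$. Since $\nabla q$ is affine, the expression in parentheses differs negligibly from $\nabla f(X_t)$. Also,
$$\|\nabla\tilde f(X_t)-\nabla f(X_t)\|=2(\|X_t\|-R)_+\le2(\|u\|-22\sqrt{dk})_+,$$
which is negligible by Lemma 4.2(b). Therefore
$$X_{t+1}=X_t-\eta\nabla\tilde f(X_t)+\sqrt{2\eta}\,v_t+\eta e_t,\qquad\|e_t\|_{L^2}\le\zeta,$$
for a negligible $\zeta$ that does not depend on $t$.

The map $x\mapsto x-\eta\nabla\tilde f(x)$ is $(1-\eta)$-Lipschitz. Comparing with (6), we see that $\|X_t-x_t\|_{L^2}\le\zeta$ implies $\|X_{t+1}-x_{t+1}\|_{L^2}\le\zeta$.

Let $x^*$ minimize $\tilde f$. We have $\mathbf E\|x_{t+1}-x^*\|^2\le(1-\eta)^2\mathbf E\|x_t-x^*\|^2+2\eta d$, so this quantity never exceeds $2d$. Hence
$$\|\bar x_{t+1}\|=\|\mathbf EX_{t+1}\|\le\zeta+1+\sqrt{2d}\le4\sqrt d,$$
which completes the induction. ∎

Let $\tilde\pi=e^{-\tilde f}/\tilde Z$ be the probability density defined by $\tilde f$.

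**Lemma 4.4 (Localization).** *We have $1-4^{-k}\le\tilde Z/Z\le1$, and $W_2(\pi,\tilde\pi)$ is negligible.*

*Proof.* Convexity and $f(0)=0$ give $f(2y)/2\ge f(y)$. Substituting $x=2y$ shows that $\mathbf E_\pi e^{f/2}\le2^d$. On the sphere of radius $R$, (N2) gives $f\ge R^2/2-R\ge R^2/4$. By convexity, $f(x)\ge R\|x\|/4$ outside that sphere. So
$$\mathbf E_\pi\big[(1+\|x\|^2)1_{\|x\|>R}\big]\le2^d(1+R^2)e^{-R^2/8}\le4^{-k}.$$
This proves the first claim. It follows that $|\tilde\pi-\pi|\le2\cdot4^{-k}\pi$ inside the ball and $|\tilde\pi-\pi|\le\pi$ outside it. Fact A.3 then gives $W_2(\pi,\tilde\pi)^2\le(4R^2+2)4^{-k}$. ∎

**Theorem 4.5 (Symbolic HMC).** *Under (N1)–(N3), Algorithm 1 runs in time $(nd\kappa/\epsilon)^{O(1)}$. It returns a polynomial $X$ of degree at most $k$ whose law is within $W_2$ distance $\epsilon_1$ of both $\tilde\pi$ and $\pi$.*

*Proof.* Fact A.2 gives
$$W_2(x_N,\tilde\pi)\le2\sqrt d\,e^{-\eta N}+5\kappa\sqrt{\eta d}\le\epsilon_1/2.$$
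Combine this with Lemmas 4.3 and 4.4. For the running time, each iteration makes $O(k^3)$ calls to Lemma 3.5. The number of terms after a compression is bounded independently of the input, so it does not grow with $l$ or $t$. Finally, $N$, $D$, $2^k$ and $1/\xi$ are all $(nd\kappa/\epsilon)^{O(1)}$. ∎

## 5 Integrating logistic losses and other ridge potentials

### 5.1 Main result

**Theorem 5.1 (Formal version of Theorem 1.1).** *There is an absolute constant $C$ with the following property. Let $f$ be as in (1), and let $0<\epsilon\le1/2$. Suppose we are given a point $x^{(0)}$ and positive numbers $M,r,m_2,M_2$. Put $\kappa=M_2/m_2$ and $\mathcal L=\log(nd\kappa/\epsilon)$, and assume:*

1. *$|\phi_i^{(l+1)}(s)|\le M\,l!\,r^{-l}$ for all $i$, $s\in\mathbb R$ and $l\ge1$, and $(M/r)\|A\|^2\le M_2$.*
2. *$0\preceq\nabla^2f\preceq M_2I$ everywhere, $\|\nabla f(x^{(0)})\|\le\sqrt{m_2}$, and $\nabla^2f\succeq m_2I$ within distance $C\sqrt{d\mathcal L/m_2}$ of $x^{(0)}$.*
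3. *$\displaystyle\max_i\frac{\|a_i\|^2}{m_2r^2}\le\frac1{C\kappa^2\mathcal L}$.*

*Then a deterministic algorithm returns the following in time $(nd\kappa/\epsilon)^{C}$:*

- *a polynomial map $X$ of degree $O(\mathcal L)$ with $W_2(X(v),\pi)\le\epsilon/\sqrt{m_2}$ for standard Gaussian $v$;*
- *the mean of $\pi$ within $\epsilon/\sqrt{m_2}$, and its covariance within $\epsilon/m_2$ in operator norm;*
- *$\log Z$ within $\epsilon$.*

*Proof.* If $A=0$, the density is Gaussian, so assume $A\ne0$.

**Normalization.** For large $C$, the leverage is at most $\delta^2$. Assumption 1 remains true if $M$ and $r$ are decreased by a common factor. So we may assume that the leverage equals $\delta^2$.

Now substitute $x^{(0)}+x/\sqrt{m_2}$ for $x$, and subtract $f(x^{(0)})$. The new function has rows $a_i/(r\sqrt{m_2})$ and losses $s\mapsto\phi_i(a_i^\top x^{(0)}+rs)$. It satisfies (N1)–(N3), with $Mr$ in place of $M$. The substitution changes $\log Z$ by a known amount. We work with the new function from here on.

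**Mean and covariance.** Theorem 4.5 gives $X$, and its center is within $\epsilon_1$ of the mean of $\pi$. By Fact A.2, $\tilde\pi$ has second moment at most $4d$. So $X$ and $\pi$ have second moments at most $9d$.

In any unit direction, the standard deviations of $X$ and $\pi$ differ by at most $\epsilon_1$. Their covariances therefore differ by at most $6\sqrt d\,\epsilon_1$ in operator norm. Lemma 3.5(c) computes the covariance $\mathbf Euu^\top$ of $X$ with negligible error.

**Normalizing constant.** Put $V=f-\|x\|^2/2$ and $f_\beta=\|x\|^2/2+\beta V$ for $0\le\beta\le1$. Each $f_\beta$ satisfies (N1)–(N3) with the same $A$ and $M$. Define $\tilde\pi_\beta$ and $\tilde Z_\beta$ from $f_\beta$ as in Section 4. Then
$$\log\tilde Z_1=\log\tilde Z_0-\int_0^1\mathbf E_{\tilde\pi_\beta}V\,d\beta.$$
By Lemma 4.4, $\log\tilde Z_1$ and $\log\tilde Z_0$ differ negligibly from $\log Z$ and from the logarithm of the Gaussian integral $\int e^{-\|x\|^2/2}dx$, respectively.

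We have $\|\nabla V(x)\|\le1+\kappa\|x\|$. The derivative of the integrand is $-\operatorname{Var}_{\tilde\pi_\beta}V$, which has absolute value at most $9\kappa^2d$ by Fact A.2. So a Riemann sum with $\lceil40\kappa^2d/\epsilon\rceil$ points has error at most $\epsilon/4$.

At each such $\beta$, run Algorithm 1 on $f_\beta$ to get $X=\bar x+u$. The gradient bound and Theorem 4.5 give
$$|\mathbf EV(X)-\mathbf E_{\tilde\pi_\beta}V|\le4\kappa\sqrt d\,\epsilon_1\le\epsilon/25.$$
Execute line 1 once more on the final $u_j$, and apply Lemma 4.2(a) with $\chi=\phi_i/M$. Since $\mathbf Eu=0$, the expectation $\mathbf EV(X)$ differs negligibly from
$$V(\bar x)+\frac12\big\langle\nabla^2q-I,\ \mathbf Euu^\top\big\rangle+\sum_{i=1}^n\ \sum_{2\le l\le j\le k}\frac{\phi_i^{(l)}(a_i^\top\bar x)}{l!}\,\mathbf E(P_{l,j})_i.$$
Here $\|\nabla^2q\|\le2\kappa$, by (N1) and (N2). So Lemma 3.5(c) evaluates this expression with negligible error. The errors add up to less than $\epsilon$. ∎

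### 5.2 Applications

*Proof of Corollary 1.2.* The logistic loss satisfies the derivative bounds with $M=r=1$ [LSV18, Appendix D]. Standard Gaussian tail bounds give $\|A\|^2\le9n$ and $\max_i\|a_i\|^2=O(d+\log n)$ with probability at least $1-1/(2n)$. So we can take $M_2=10n$.

Put $B'=2B+1$. Consider the sets
$$\{a:|a^\top z|\ge1/2,\ |a^\top x|\le2B'\},\qquad\|z\|=1,\ \|x\|\le B'.$$
Each has Gaussian measure at least $0.57$, and together they form a class of VC dimension $O(d)$. With probability $1-e^{-\Omega(n)}$, each of them therefore contains at least half of the $a_i$. The second derivative of the logistic loss is positive and even. So, for all labels, $\nabla^2f\succeq c_BnI$ on the ball of radius $B'$. We take $m_2=c_Bn$.

Gradient descent from $0$ with step $1/M_2$ never increases the distance to the minimizer. In polynomially many steps it finds $x^{(0)}$ with $\|x^{(0)}\|\le2B$ and $\|\nabla f(x^{(0)})\|\le\sqrt{m_2}$. For large $C_B$, the radius in assumption 2 is at most $1$, and assumption 3 holds. Apply Theorem 5.1. ∎

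*Proof of Corollary 1.3.* Factor $J=AA^\top$ with $A\in\mathbb R^{n\times n}$. For standard Gaussian $x$, the partition function equals $2^n\,\mathbf E\prod_i\cosh(a_i^\top x+h_i)$. Up to a known factor, this is the normalizing constant for
$$f(x)=\tfrac12\|x\|^2-\sum_i\log\cosh(a_i^\top x+h_i).$$
We have $\gamma I\preceq\nabla^2f\preceq I$ and $\|\nabla f(0)\|\le\sqrt n$, so gradient descent finds $x^{(0)}$ in polynomial time. Since $|\tanh z|\le1$ for $|\operatorname{Im}z|\le1/2$, Cauchy's estimate gives $M=1$ and $r=1/2$. Take $m_2=\gamma$ and $M_2=2$. The leverage is $4\max_iJ_{ii}/\gamma$, so assumption 3 holds for small $c$. ∎

## Appendix A Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm of a tensor. For a random vector, $\|X\|_{L^t}=(\mathbf E\|X\|^t)^{1/t}$. The quadratic Wasserstein distance is $W_2$. Explicit 4-wise independent families of sign vectors, of polynomial size, are given in [ABI86].

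**Fact A.1 (Wick polynomials [Jan97]).** For $K\in(\mathbb R^D)^{\otimes p}$, let
$$\mathcal I(K)=\sum_\alpha K_\alpha\,{:}v_{\alpha_1}\cdots v_{\alpha_p}{:}\,,$$
where the colons replace each power of a coordinate by the monic Hermite polynomial of that degree. Let $\operatorname{Sym}$ denote the average over permutations of the legs, and let $K'$ have $p'$ legs.

1. $\mathcal I(K)=\mathcal I(\operatorname{Sym}K)$. The expectation $\mathbf E\,\mathcal I(K)\mathcal I(K')$ equals $p!\langle\operatorname{Sym}K,K'\rangle$ if $p=p'$, and is zero otherwise.
2. For symmetric $K,K'$, we have $\mathcal I(K)\mathcal I(K')=\sum_\nu\nu!\binom p\nu\binom{p'}\nu\mathcal I(K\otimes_\nu K')$, where $\otimes_\nu$ contracts $\nu$ pairs of legs.
3. (Hypercontractivity.) A polynomial $P(v)$ of degree at most $p$ satisfies $\|P\|_{L^t}\le(t-1)^{p/2}\|P\|_{L^2}$ for $t\ge2$.

**Fact A.2 (Strongly logconcave densities).** Let $F:\mathbb R^d\to\mathbb R$ be $1$-strongly convex, with a $\kappa'$-Lipschitz gradient and minimizer $x^*$. Let $\pi_F\propto e^{-F}$.

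1. $\mathbf E_{\pi_F}\|x-x^*\|^2\le d$ [DM19].
2. $\operatorname{Var}_{\pi_F}V\le\mathbf E_{\pi_F}\|\nabla V\|^2$ for smooth $V$ [BL76].
3. For $\eta\le1/\kappa'$, the chain (6) for $F$ satisfies [DK19, Theorem 1]
$$W_2(x_N,\pi_F)\le(1-\eta)^NW_2(x_0,\pi_F)+1.65\,\kappa'\sqrt{\eta d}.$$

**Fact A.3 ([Vil09, Theorem 6.15]).** Any two probability densities on $\mathbb R^d$ satisfy
$$W_2(\pi,\tilde\pi)^2\le2\int\|x\|^2\,|\pi(x)-\tilde\pi(x)|\,dx.$$
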